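# Location Aware Bandwidth Sharing with Per-Trip Guarantees under Arbitrary Traffic in Cellular Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how a base station should share its downlink bandwidth when each user must be served well during its own trip through the cell. Bandwidth is divisible, arrivals are arbitrary, and the rates along a user's whole route are known by the time it enters. Suppose that trips last at most $L+1$ slots, that arrivals are known for $H$ slots including the current one, and that one unit of bandwidth would meet all demands in hindsight. We prove that the least bandwidth with which an online scheduler can always meet them is
$$(1+o(1))\min\Big\{1+\frac LH,\ \frac{\ln L}{\ln\ln L}\Big\}\qquad(L\to\infty),$$
with no restriction on the number of users. The lower bound already holds on one straight road. For $\alpha$-fair sharing of per-trip data volumes, with no advance notice and unrestricted trip lengths, the optimal competitive ratio is $(1+o(1))\alpha/\ln\alpha$ as $\alpha\to\infty$. Re-optimizing at every arrival has ratio at least $\alpha$. Both logarithmic gains come from one algorithm, which gradually turns a revocable plan into firm bookings. A second algorithm has ratio at most $\alpha^{\alpha/(\alpha-1)}$ for every $\alpha>0$, which is $e$ for proportional fairness. It also allows random mobility, fading and location errors with a known finite distribution, provided that arrivals do not depend on this randomness. The benchmark is then the best causal scheduler that knows all arrivals.

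## 1 Introduction

Cellular networks carry a growing amount of video and file traffic to people in vehicles. The fast fading of these users is hard to track, but their routes are predictable. A base station (BS) with a radio map can therefore tell, when a vehicle enters its cell, in which slots that vehicle will be cheap to serve.

Chattopadhyay, Błaszczyszyn and Altman [1] used this information to share bandwidth between a class of static users and a class of mobile users. Their users travel along lines at a common speed, arrivals are i.i.d., and the objective is the long run rate of each class. They observed that their optimal policy may give a mobile user nothing during its entire stay. Their remedy provides fairness between the two classes, but no guarantee to an individual. They also left arbitrary velocities and general motion for future work.

The question behind these issues is what location information allows a BS to promise to each user. Once individual trips matter, the best decision is no longer myopic. Postponing a user to a better location is a gamble, since users who have not yet arrived may need the same slots. Serving it at once may waste bandwidth.

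In this paper we determine the asymptotic worst-case cost of this uncertainty, including the leading constant, both for hard per-trip demands and for $\alpha$-fairness with large $\alpha$. Velocities, routes and arrival times are arbitrary.

### 1.1 Related Work

Proportional fair scheduling for a fixed population was analysed in [2]. Schedulers that use predicted rates appear in [3], [4] and, for video streaming, in [5]. The value of advance notice under stochastic traffic was studied in [6]. These works do not give competitive ratios against arbitrary arrivals.

If each user has a constant rate on an interval, meeting demands with little bandwidth is the speed scaling problem [7]. Its optimal ratio for the maximum speed is $e$ [8]. General rate profiles are closer to online load balancing on unrelated machines, with slots playing the role of machines. There a job is assigned permanently on arrival, and the optimal ratios are $\Theta(\log T)$ for the maximum load on $T$ machines [9], [10] and $\Theta(\alpha)$ for the $\ell_\alpha$ norm [11]. These are the best earlier bounds that we know how to apply to our model. We improve both by exploiting the fact that a slot need not be assigned until it occurs.

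Online fair division usually reveals the rates one slot at a time. With $n$ users, the ratio for proportional fairness is then $\Omega(n)$ [12]. Even if each user's total is known and normalized, the ratio is about $\log n$ for proportional fairness and about $\sqrt n$ for $\alpha\ge2$ [12], [13]. Knowledge of routes removes this dependence on $n$ for every fixed $\alpha$.

We borrow several ideas. Our price updates follow the ascending auction of [14], and equal instalments at geometric prices recall one-way trading [15]. Averaging over time windows is used in [16], and elimination tournaments give the lower bounds of [9]. Our second algorithm combines proportional sharing of bids [17] with the greedy method of load balancing [11], which was applied to Nash welfare in [18].

*We know of no earlier work that determines the optimal online ratio for arbitrary rate profiles revealed on arrival. The main new ingredient is the gradual booking rule of Section 3 and its analysis.*

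### 1.2 Organization and Our Contribution

- Section 2 describes the model.
- Section 3 presents the booking algorithm and bounds its prices.
- Section 4 determines the bandwidth needed for per-trip guarantees as $L\to\infty$, for every amount of advance notice (Theorem 1).
- Section 5 determines the optimal $\alpha$-fair ratio as $\alpha\to\infty$ (Theorem 2) and shows that re-optimization misses it (Proposition 1). It also gives a constant ratio for every fixed $\alpha$, allowing random rates of known distribution (Theorem 3).
- Section 6 discusses variations of the model, and Section 7 concludes.
- The proofs are in the appendix.

## 2 System Model

We consider the downlink of one cell, under the following assumptions.

- Time is slotted, $t=1,2,\dots$, and there are finitely many users. The BS need not know their number or the time horizon.
- User $i$ enters in slot $a_i$. If it is given bandwidth $x_{it}\ge0$ in slot $t$, its total data volume is $u_i=\sum_t r_{it}x_{it}$. The *load* of slot $t$ is $\sum_i x_{it}$.
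- The rates $r_{it}\ge0$ are arbitrary, are not all zero for any user, and vanish outside $[a_i,a_i+L]$. They are obtained by reading the radio map along the user's route.
- At the start of slot $t$, the BS knows every user with $a_i<t+H$, together with all its rates and its demand, if it has one. It knows nothing about other users. Thus $H=1$ means no advance notice, while $H>1$ models reports from upstream cells.

A static user that requires a given volume in every frame is a sequence of users with constant rates. A video stream is a set of users, one for each chunk.

**Per-trip guarantees.** Each user has a demand, which we normalize to $1$ by scaling its rates. An instance is *feasible* if some allocation with all loads at most $1$ gives $u_i\ge1$ for all $i$. Let $S^*(L,H)$ be the infimum of those $S$ for which an online scheduler meets all demands of every feasible instance with all loads at most $S$.

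Without knowledge of routes, no finite $S$ exists, even for $L=1$. Let $n$ users have rate $1$ in slot 1. In slot 2, give rate $0$ to the user that received least, and rate $n$ to the others. This instance is feasible, and it forces $S\ge n$.

**Per-trip fairness.** Here $H=1$, $L$ is unrestricted, and all loads must be at most $1$. For $\alpha>0$ let
$$U(u)=\frac{u^{1-\alpha}-1}{1-\alpha},\qquad W_\alpha(u_1,\dots,u_n)=U^{-1}\Big(\frac1n\sum_iU(u_i)\Big),$$
with $U=\ln$ for $\alpha=1$. This is the standard $\alpha$-fair objective [19], whose parameter differs from the $\alpha$ of [1]. A scheduler has *ratio* $\rho$ if $W_\alpha(u^*)\le\rho W_\alpha(u)$ on every instance, where $u^*$ is optimal in hindsight. Let $\rho^*(\alpha)$ be the infimum of the achievable ratios.

## 3 A Booking Algorithm for Users with Known Rates

### 3.1 Need for Gradual Booking

The algorithm keeps a price for each slot and a revocable plan that places users in their cheapest slots. Whenever a price rises, the users planned in that slot receive a small firm booking there. Once its cost has risen by a factor $K$, a demand is fully booked and leaves the plan.

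A slot whose plan holds one unit thus accumulates only one unit of bookings for each factor $K$ in its price. To keep prices polynomially bounded, each slot also has some spare bandwidth. This goes to the users most exposed to later price increases.

### 3.2 The Algorithm

Fix $\gamma>1$, an integer $m\ge1$ and $\varepsilon\ge0$. Put $K=\gamma^m$ and
$$\psi(p)=\frac{p^{1+\varepsilon}}{1+\varepsilon},\qquad \kappa(p)=\frac{\psi(\gamma p)-\psi(p)}{(\gamma-1)p}=\zeta p^{\varepsilon},$$
where $1\le\zeta\le\gamma^\varepsilon$. We set $\kappa(0)=\kappa(0+)$. For $\varepsilon=0$ we have $\psi(p)=p$ and $\kappa\equiv1$.

In this section demands equal $1$, and all positive rates are integer powers of $\gamma$. We use the following terms.

- Slot $t$ has a *price* $p_t$. Its initial value $p^0_t$ is an integer power of $\gamma$.
- The *quote* of user $i$ is $q_i=\min p_t/r_{it}$, taken over unexpired slots with $r_{it}>0$. The minimizers are its *cheapest slots*.
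- Each demand is cut into *parcels*. A parcel of size $w$, created when its user's quote is $g$, consists of $m$ *instalments* of size $w/m$. They carry the *labels* $g\gamma,g\gamma^2,\dots,g\gamma^m$.
- A parcel is *open* until all its instalments are settled. When a parcel is split, both pieces inherit its labels and their status.
- A *plan* distributes the **full size** $w$ of every open parcel over its user's cheapest slots, using bandwidth at most $\kappa(p_t)$ in slot $t$. Settled instalments still count towards this size.

**Algorithm 1.**

*(Entry of user $i$.)* Users entering in a slot are processed one at a time, before that slot is served. Repeat the following two steps.

1. Find the largest $w$, not exceeding the unplaced demand of $i$, for which the open parcels and a new parcel of $i$ of size $w$ admit a plan. Adopt this plan, and create the parcel if $w>0$. Stop if the whole demand has now been placed.
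2. Let $X$ be the smallest set of slots that contains the cheapest slots of $i$, and also the cheapest slots of every user with a parcel planned in $X$. For every parcel planned in $X$, irrevocably *book* a fraction $1/m$ of its planned bandwidth in each slot, and settle its lowest unsettled instalment. Multiply all prices in $X$ by $\gamma$.

*(Service in slot $t$.)*

3. Transmit the bookings. Split off from every open parcel the part planned in slot $t$, transmit this part in full, and close it.
4. Each remaining unsettled instalment *bids* $r_{it}$ times its label, where $i$ is its user. Let $Q(P)$ be the bandwidth needed to serve all bids above $P$, and put
$$P_t=\inf\{P>0:\ Q(P)\le2K\kappa(P)\}.$$
Serve and settle all bids above $P_t$. If $P_t>0$, also serve bids equal to $P_t$, splitting one parcel if necessary, until this step has used bandwidth exactly $2K\kappa(P_t)$. Slot $t$ then expires. ∎

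Step 4 is well defined, because $Q(P_t)\le2K\kappa(P_t)\le Q(P_t-)$ when $P_t>0$.

### 3.3 A Bound on the Prices

Let $\psi^*(\ell)=\sup_{p\ge0}(p\ell-\psi(p))$.

**Lemma 1.** *Let some allocation with loads $\ell_t^*$ meet all demands, and suppose that*
$$\Delta=\sum_t\big(\psi^*(\ell_t^*)+\psi(p_t^0)\big)<\infty .$$
*Then Algorithm 1 terminates and meets all demands. The final prices satisfy*
$$\sum_t\psi(p_t)\le2K\Delta,\qquad\sum_t\psi(P_t)\le\Delta,\tag{1}$$
*and the load of slot $t$ is at most*
$$\kappa(p_t)+2K\kappa(P_t)+\frac1m\sum_{p\in\{p_t^0,\,\gamma p_t^0,\,\dots,\,p_t/\gamma\}}\kappa(p).\tag{2}$$

*Proof.* See Appendix A.

For general rates, we round each positive rate up to a power of $\gamma$, run Algorithm 1, and multiply its allocation by $\gamma$. Rounding up preserves the validity of the reference allocation, and the factor $\gamma$ restores the true demands.

## 4 Optimal Bandwidth for Per-Trip Guarantees

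**Theorem 1.** *As $L\to\infty$, uniformly in $H\ge1$,*
$$S^*(L,H)=(1+o(1))\min\Big\{1+\frac LH,\ \frac{\ln L}{\ln\ln L}\Big\}.$$
*The lower bound holds even on one straight road with two covered stretches, where users differ only in their entry times and constant speeds.*

*Proof.* See Appendix B.

**Remarks.**

- The bound does not involve the number of users, the horizon, or the ratio between the best and worst rates.
- With one covered stretch of constant rate, the factor $e$ suffices [8]. A second stretch makes the optimal factor unbounded.
- For the objective of [1], the correlation of arrivals across cells plays no role. For per-trip guarantees, upstream reports help to first order exactly when $H$ exceeds about $L\ln\ln L/\ln L$. Notice of one trip length brings the factor down to $2+o(1)$.
- The scheduler is explicit. Step 1 is a linear program, and on $T$ slots Step 2 is executed at most $T\log_\gamma(2KT)$ times.

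## 5 Fair Bandwidth Sharing among Individual Users

### 5.1 The Optimal Ratio for Large $\alpha$

Let $\alpha>1$. We run Algorithm 1 with $\varepsilon=1/(\alpha-1)$, unit demands and fictitious rates $r_{it}^{1-1/\alpha}$. Each slot is then shared in proportion to the resulting bandwidths.

**Theorem 2.** *As $\alpha\to\infty$,*
$$\rho^*(\alpha)=(1+o(1))\frac{\alpha}{\ln\alpha}.$$
*The scheduler just described attains this ratio for suitable $\gamma$, $m$ and initial prices.*

*Proof.* See Appendix C.

**Corollary 1.** *Consider the objective $\min_iu_i$ with at most $n$ users, where $n$ is known. As $n\to\infty$, its optimal ratio lies between $(1-o(1))\ln n/\ln\ln n$ and $(e+o(1))\ln n/\ln\ln n$.*

*Proof.* See Appendix D.

### 5.2 Suboptimality of Re-optimization

A natural predictive scheduler re-optimizes at every arrival. It allocates the unexpired slots so as to maximize $\sum_iU(u_i)$ over the known users, counting the data already delivered. Define
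$$\rho_\alpha=\alpha^{\alpha/(\alpha-1)},\qquad\rho_1=e .$$

**Proposition 1.** *For every $\alpha>0$, the ratio of the re-optimizing scheduler is at least $\rho_\alpha$.*

*Proof.* See Appendix E.

Since $\rho_\alpha\ge\alpha$, re-optimization is worse than optimal by a factor of at least $(1-o(1))\ln\alpha$.

### 5.3 Random Mobility, Fading and Location Errors

We now let the rates be random variables on a known finite probability space, in which every outcome has positive probability. A fixed filtration $(\mathcal G_t)$ describes what the BS has observed before it serves slot $t$. An allocation is *causal* if $x_{it}$ is $\mathcal G_t$-measurable.

The rate $r_{it}$ need not be $\mathcal G_t$-measurable, which allows for location errors and untracked fading. We assume $\sum_tr_{it}>0$ in every outcome. When user $i$ enters, the BS learns its rates as functions of the outcome, but not their values. The list of users and entry times is arbitrary, but does not depend on the outcome.

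**Algorithm 2.** Number the users in order of entry, and set $B^0_t=0$. When user $i$ enters, choose causal fractions $\hat x_{it}\in[0,1]$, for $t\ge a_i$, that maximize
$$\mathbf E\Big[U\Big(\sum_tr_{it}\hat x_{it}\Big)-\sum_t\int_0^{\hat x_{it}}\Big(\frac{B_t^{i-1}}{1-y}\Big)^{\alpha}dy\Big].\tag{3}$$
Put
$$\hat u_i=\sum_tr_{it}\hat x_{it},\qquad \pi_{it}=\mathbf E[r_{it}\hat u_i^{-\alpha}\mid\mathcal G_t],\qquad B_t^i=\max\{B_t^{i-1},\pi_{it}^{1/\alpha}\}.$$
Share slot $t$ among the users in proportion to the bids $b_{it}=B_t^i-B_t^{i-1}$. ∎

**Theorem 3.** *Let $\alpha>0$. Let $u^*$ result from any causal allocation with loads at most $1$, designed with knowledge of all users. Then Algorithm 2 satisfies*
$$\mathbf E\sum_iU(u_i)\ \ge\ \mathbf E\sum_iU(u_i^*/\rho_\alpha).$$
*In particular, for known rates, $\rho^*(\alpha)\le\rho_\alpha$ and $\rho^*(1)\le e$.*

*Proof.* See Appendix F.

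The program (3) is concave, with one variable for each slot and observed history. It is small for known rates, but may be exponentially large for random ones.

## 6 Additional Discussion

### 6.1 Errors in the Radio Map

Suppose that the BS has learned estimates with $r_{it}\le\hat r_{it}\le c\,r_{it}$. The rounding argument of Section 3.3 shows that the upper bounds of Theorems 1 and 2 lose only the factor $c$.

### 6.2 Randomized Schedulers

A randomized scheduler can be replaced by its expected allocation. Demands are linear and $W_\alpha$ is concave, so the lower bounds of Theorems 1 and 2 also apply to randomized schedulers.

### 6.3 Several Cells

Suppose that one controller runs $C$ cells under fixed interference. Each pair of a cell and a slot can be treated as a slot. For $H=1$, the upper bound of Theorem 1 then holds with $C(L+1)$ in place of $L$. The upper bound of Theorem 2 is unchanged.

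## 7 Conclusion

When routes and rates are known on entry, the worst-case cost of unknown arrivals is asymptotically $\ln L/\ln\ln L$ for per-trip guarantees and $\alpha/\ln\alpha$ for $\alpha$-fairness. Gradual booking attains both. Three questions remain open:

1. What is the exact ratio for a fixed $\alpha$, including proportional fairness?
2. Does the gain of a factor $\ln\alpha$ survive when rates are random?
3. Can the factor $e$ in Corollary 1 be removed?

## References

[1] A. Chattopadhyay, B. Błaszczyszyn, E. Altman. Location aware opportunistic bandwidth sharing between static and mobile users with stochastic learning in cellular networks. arXiv:1608.04260.

[2] H. Kushner, P. Whiting. Convergence of proportional-fair sharing algorithms under general conditions. *IEEE Trans. Wireless Commun.*, 2004.

[3] H. J. Bang, T. Ekman, D. Gesbert. Channel predictive proportional fair scheduling. *IEEE Trans. Wireless Commun.*, 2008.

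[4] R. Margolies et al. Exploiting mobility in proportional fair cellular scheduling: measurements and algorithms. *IEEE/ACM Trans. Netw.*, 2016.

[5] D. Tsilimantos, A. Nogales-Gómez, S. Valentin. Anticipatory radio resource management for mobile video streaming with linear programming. arXiv:1603.02472.

[6] H. El Gamal, J. Tadrous, A. Eryilmaz. Proactive resource allocation: turning predictable behavior into spectral gain. arXiv:1010.1800.

[7] F. Yao, A. Demers, S. Shenker. A scheduling model for reduced CPU energy. *FOCS*, 1995.

[8] N. Bansal, T. Kimbrel, K. Pruhs. Speed scaling to manage energy and temperature. *J. ACM*, 2007.

[9] Y. Azar, J. Naor, R. Rom. The competitiveness of on-line assignments. *J. Algorithms*, 1995.

[10] J. Aspnes, Y. Azar, A. Fiat, S. Plotkin, O. Waarts. On-line routing of virtual circuits with applications to load balancing and machine scheduling. *J. ACM*, 1997.

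[11] B. Awerbuch, Y. Azar, E. Grove, M.-Y. Kao, P. Krishnan, J. Vitter. Load balancing in the $L_p$ norm. *FOCS*, 1995.

[12] S. Banerjee, V. Gkatzelis, A. Gorokh, B. Jin. Online Nash social welfare maximization with predictions. *SODA*, 2022.

[13] Z. Huang, C. S. Lee, X. Shu, Z. Wang. The long arm of Nashian allocation in online $p$-mean welfare maximization. arXiv:2504.13430.

[14] G. Demange, D. Gale, M. Sotomayor. Multi-item auctions. *J. Political Economy*, 1986.

[15] R. El-Yaniv, A. Fiat, R. Karp, G. Turpin. Optimal search and one-way trading online algorithms. *Algorithmica*, 2001.

[16] M. Lin, Z. Liu, A. Wierman, L. Andrew. Online algorithms for geographical load balancing. *IGCC*, 2012.

[17] F. Kelly. Charging and rate control for elastic traffic. *European Trans. Telecommun.*, 1997.

[18] V. Bilò, G. Monaco, L. Moscardelli, C. Vinci. Nash social welfare in selfish and online load balancing. *WINE*, 2020.

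[19] J. Mo, J. Walrand. Fair end-to-end window-based congestion control. *IEEE/ACM Trans. Netw.*, 2000.

## Appendix

### A. Proof of Lemma 1

**Invariants.** We show that the plan remains valid, and that

> (I) the lowest unsettled label of an open parcel of user $i$ is $\gamma q_i$.

Both statements hold when a parcel is created.

In Step 2, a parcel planned partly in $X$ is planned wholly in $X$, and all cheapest slots of its user $i'$ lie in $X$. All ratios $p_t/r_{i't}$ are powers of $\gamma$, so every other slot costs at least $\gamma q_{i'}$. The quote is therefore multiplied by exactly $\gamma$, and the planned slots remain cheapest. One instalment is settled, so (I) persists. Parcels planned outside $X$ keep their quotes and remain in cheapest slots. Capacities do not decrease.

After Step 3, every open parcel is planned in cheapest slots later than $t$. The expiry of $t$ thus leaves its quote unchanged. Step 4 settles the instalments of a parcel from the highest label downwards, which preserves (I).

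**The slots of $X$ are full.** In Step 2, the plan uses bandwidth exactly $\kappa(p_t)$ in each $t\in X$. Otherwise, there is a chain of distinct slots $t_0,\dots,t_k$ with these properties: $t_0$ is cheapest for the entering user; each $t_s$, $s\ge1$, is cheapest for a parcel planned in $t_{s-1}$; and $t_k$ has spare capacity. Shifting small amounts along the chain frees capacity in $t_0$. This contradicts the maximality of $w$ in Step 1.

**Three estimates.** Consider the state just after an execution of Step 2, or the final state. Set $P_t=0$ for slots not yet served. Index the parcels by $j$, after all splits so far. Let $w_j$ be the size of parcel $j$ and $g_j$ the quote at its creation. Let $f_j$ be its user's quote when it closed, or the current quote if it is open. For a parcel closed in Step 2, we take the quote after the price increase.

Then $f_j=g_j\gamma^b$, where $b\le m$ is the number of its booked instalments. Put
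$$G=\sum_jw_jg_j,\qquad F=\sum_jw_jf_j\le KG .$$

*First*, in a cheapest slot, bandwidth times price equals data times quote. The slots of $X$ are full, so an execution of Step 2 increases $\sum_t\psi(p_t)$ by
$$(\gamma-1)\sum_{t\in X}p_t\kappa(p_t)=(\gamma-1)\sum_{j\text{ planned in }X}w_jf_j .$$
This is also the increase of $F$. Creating, splitting and closing parcels leave $F-G$ unchanged. Hence
$$\sum_t\big(\psi(p_t)-\psi(p_t^0)\big)=F-G.\tag{4}$$

*Second*, for an instalment served in Step 4, bandwidth times bid equals size times label. All such bids are at least $P_t$, and all labels of parcel $j$ are at most $Kg_j$. Hence $\sum_t2K\kappa(P_t)P_t\le KG$. Since $\psi(P)\le P\kappa(P)$,
$$\sum_t\psi(P_t)\le G/2.\tag{5}$$

*Third*, we claim that for every parcel $j$ of user $i$ and every slot $t$,
$$r_{it}f_j\le\max\{p_t,P_t\}.\tag{6}$$
Assume $r_{it}>0$. If $t$ was unexpired at the moment defining $f_j$, then (6) follows from the definition of the quote, since prices never fall.

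Otherwise the parcel was open when $t$ expired, and it then had an unsettled instalment with label at least $f_j$. Indeed, if a booking was made for it later, the instalment labelled $f_j$ was still unsettled. If not, its quote was already $f_j$, and (I) applies. Step 4 leaves no bid above $P_t$, so (6) follows.

**Conclusion.** The parcels of each user have total size at most $1$. The reference allocation $x^*$ satisfies $\sum_tr_{it}x^*_{it}\ge1$. By (6) and the definition of $\psi^*$,
$$F\le\sum_t\ell_t^*\max\{p_t,P_t\}\le\sum_t\big(\psi^*(\ell^*_t)+\psi(p_t)+\psi(P_t)\big).$$
Substituting (4) and (5) gives $G\le\Delta+G/2$, so $G\le2\Delta$. Now (5) gives the second bound in (1), and (4) gives
$$\sum_t\psi(p_t)\le\Delta+(K-1)G\le2K\Delta .$$

Prices are thus bounded throughout. Each execution of Step 2 multiplies at least one of finitely many prices by $\gamma$, so the entry loop terminates.

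An open parcel always has a plan in unexpired slots. It therefore closes by its user's last slot, and its whole size is delivered. Finally, a price increase from $p$ books bandwidth $\kappa(p)/m$. Adding the planned bandwidth and that of Step 4 gives (2). ∎

### B. Proof of Theorem 1

Write $\Lambda=\ln L/\ln\ln L$.

#### B.1 Upper bound

Consider a feasible instance confined to $T$ slots. Take $\varepsilon=0$ and $p_t^0=1$. Since $\psi^*(\ell)=0$ for $\ell\le1$, we have $\Delta=T$, and so $p_t\le2KT$. The last term in (2) is then at most $\ln(2KT)/\ln K$. Including the rounding factor, every load is at most
$$s(T)=\gamma\Big(2+2K+\frac{\ln(2T)}{\ln K}\Big).$$

Fix an integer $M\ge1$. For each integer $\tau$, the users with $a_i\in[\tau,\tau+M)$ form a feasible instance confined to $M+L$ slots. Schedule each such window separately, add the allocations, and divide by $M$. Each user belongs to $M$ windows, so its demand is met. Each slot is used by at most $M+L$ windows.

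With $M=H$, all users of a window are known when it begins. It can then be scheduled with loads at most $1$, which gives $S^*\le1+L/H$.

With Algorithm 1 in each window, we obtain $S^*\le(1+L/M)\,s(M+L)$. Choose $M=L\lceil\ln L\rceil$ and $\gamma=1+1/\ln L$. Let $K$ be a power of $\gamma$ within a factor $\gamma$ of $\ln L/(\ln\ln L)^2$. The bound is then $(1+o(1))\Lambda$.

#### B.2 Lower bound

**Construction.** Take positive integers $D\ge2$, $R$, $k$, $l$, $h$, with $N=D^R$, such that
$$2N(l+1)\le L,\qquad2N(h-1)\ge H,\qquad Rh\le kl.\tag{7}$$
Divide time into periods $0,1,\dots$ of $2N$ slots each. The first $N$ slots of a period are available as *hubs*. The last $N$ slots of period $v$ are denoted $(v,c)$, one for each *track* $c=1,\dots,N$.

Every user has rate $1$ in one or two slots and rate $0$ elsewhere, and it enters in the first of these slots. Initially all tracks are *live*. There are three kinds of users.

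1. *Hub users.* Round $j=1,\dots,R$ takes place in period $(j-1)h$. Divide the live tracks into groups of $D$, and give each group a hub in this period. Each live track $c$ receives a user whose slots are this hub and $(v,c)$. Here $v$ is the least multiple of $l$ greater than $(j-1)h$. In each group, select a track whose user received the least bandwidth in the hub. From period $jh$ onwards, only the selected tracks are live.
2. *Carriers.* For $v=l,2l,\dots,(k-1)l$ and each track $c$ live in period $v$, there is a user with slots $(v,c)$ and $(v+l,c)$.
3. *The last user.* Exactly one track $c^*$ survives all rounds. One user has only the slot $(kl,c^*)$.

By the first condition in (7), the two slots of a user are at most $L$ apart. By the second, users entering in period $jh$ or later are unknown throughout period $(j-1)h$. By the third, the last user enters in period $Rh$ or later. The selections therefore affect only users that are still unknown, and the construction defines a valid instance for each deterministic scheduler.

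**Feasibility.** Regard slots as vertices and two-slot users as edges. Carriers form a path within each track, and every hub joins tracks that were previously disconnected. The graph is thus a forest. Root each tree, choosing $(kl,c^*)$ as the root of its own tree. Give every edge its endpoint farther from the root, and give $(kl,c^*)$ to the last user. Each user then has a slot to itself.

**Realization on a road.** Cover two stretches of length less than $1/L$, starting at positions $0$ and $1$. Read rates at the start of each slot. A user with slots $a<b$ enters position $0$ in slot $a$ and moves at speed $1/(b-a)$. The last user moves at speed $2$.

**Bandwidth required.** Suppose that all loads are at most $S$. Each of the $R$ hub users of $c^*$ received at most $S/D$ in its hub. The $k$ slots $(l,c^*),\dots,(kl,c^*)$ must supply the rest of their demands, as well as $k-1$ carriers and the last user. Hence
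$$S\ge1+\frac Rk\Big(1-\frac SD\Big).\tag{8}$$

**Choice of parameters.** Fix $\delta\in(0,1/4)$ and put $x=\min\{L/H,(1-\delta)\Lambda\}$. If $x\le\delta$, we use the trivial bound $S\ge1$. Otherwise set
$$D=\lceil\ln L\rceil,\qquad k=\Big\lceil\frac1{\delta x}\Big\rceil,\qquad R=\lfloor(1-\delta)kx\rfloor,$$
$$l=\Big\lfloor\frac L{2N}\Big\rfloor-1,\qquad h=\Big\lceil\frac L{2Nx}\Big\rceil+1 .$$
Since $1/\delta\le kx\le x+1/\delta$, we have $R/k\ge(1-2\delta)x$ and $N\le L^{1-\delta+o(1)}$. It follows that $l/h=(1-o(1))x$. Thus (7) holds for large $L$, uniformly in $H$.

Either $S\ge1+\Lambda$, or $S/D=o(1)$. In the second case, (8) gives $S\ge1+(1-2\delta-o(1))x$. In all cases,
$$S\ge(1-3\delta-o(1))\min\{1+L/H,\Lambda\}.$$
Letting $\delta\downarrow0$ completes the proof. ∎

### C. Proof of Theorem 2

Put $\beta=1-1/\alpha$. For $\alpha>1$, having ratio $\rho$ means that $\sum_iu_i^{1-\alpha}\le\rho^{\alpha-1}\sum_i(u_i^*)^{1-\alpha}$.

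#### C.1 Upper bound

**Reduction to loads.** Let $y_{it}$ satisfy $\sum_tr_{it}^\beta y_{it}\ge1$ for each $i$. Put $Y_t=\sum_iy_{it}$ and $x_{it}=y_{it}/Y_t$, omitting slots with $Y_t=0$. Hölder's inequality gives
$$1\le\sum_t(r_{it}x_{it})^\beta\big(y_{it}Y_t^{\alpha-1}\big)^{1/\alpha}\le u_i^\beta\Big(\sum_ty_{it}Y_t^{\alpha-1}\Big)^{1/\alpha}.$$
Rearranging and summing over $i$,
$$\sum_iu_i^{1-\alpha}\le\|Y\|_\alpha^\alpha.\tag{9}$$

Conversely, let $x^*$ be optimal in hindsight, and put $y_{it}^*=x_{it}^*r_{it}^{1/\alpha}/u_i^*$. Then $\sum_tr_{it}^\beta y^*_{it}=1$. Since $\sum_ix^*_{it}\le1$, Jensen's inequality shows that the loads $Y^*_t$ of $y^*$ satisfy
$$\|Y^*\|_\alpha^\alpha\le\sum_{t,i}x_{it}^*r_{it}(u_i^*)^{-\alpha}=\sum_i(u_i^*)^{1-\alpha}.\tag{10}$$
By (9) and (10), a bound $\|Y\|_\alpha\le c\|Y^*\|_\alpha$ gives ratio $c^{\alpha/(\alpha-1)}$.

**Bounding the loads.** For $\varepsilon=1/(\alpha-1)$ we have
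$$\psi^*(\ell)=\frac{\ell^\alpha}\alpha,\qquad\kappa(p)^\alpha=\zeta^\alpha\frac\alpha{\alpha-1}\psi(p).$$
When the first user enters, Hölder's inequality gives the BS a positive lower bound
$$\omega=\Big(\sum_tr_{1t}\Big)^{1-\alpha}\le\|Y^*\|_\alpha^\alpha .$$
Choose initial prices with $\psi(p_t^0)\le2^{-t}\omega/\alpha$. Then $\Delta\le2\|Y^*\|_\alpha^\alpha/\alpha$.

If $4K\le\alpha-1$, then (1) shows that both $(\kappa(p_t))_t$ and $(\kappa(P_t))_t$ have $\ell_\alpha$ norm at most $\zeta\|Y^*\|_\alpha$. The last term in (2) is at most
$$\frac{\kappa(p_t)}{m(\gamma^\varepsilon-1)}\le\frac{\alpha-1}{\ln K}\,\kappa(p_t).$$
Including the rounding factor, we may therefore take
$$c=\gamma\zeta\Big(1+2K+\frac{\alpha-1}{\ln K}\Big).$$
Choose $\gamma=1+1/\alpha$, and let $K$ be a power of $\gamma$ within a factor $\gamma$ of $\alpha/(\ln\alpha)^2$. Then $c=(1+o(1))\alpha/\ln\alpha$ and $c^{1/(\alpha-1)}\to1$.

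#### C.2 Lower bound

Fix integers $D\ge2$ and $R\ge J\ge1$. There are $D^R$ *final slots*, all initially live and all later than every hub.

In round $j=1,\dots,R$, divide the $D^{R-j+1}$ live final slots into groups of $D$. Give each group a hub, later than the hubs of earlier rounds. For each live final slot, a user enters at its group's hub. This user has rate $D^{-j/(\alpha-1)}$ in the hub and in that final slot, and rate $0$ elsewhere. In each group, only a final slot whose user received the least bandwidth in the hub stays live.

A user of round $j$ with total bandwidth $z$ has cost $u^{1-\alpha}=D^jz^{1-\alpha}$. In hindsight, give each hub to the user whose final slot stayed live, and give every other user its final slot. All users then have $z=1$, and the total cost is $RD^{R+1}$.

For the online scheduler, fix $j\in[J,R]$. Consider the $E=D^{R-j}(D-1)$ final slots eliminated in round $j$, together with their users from rounds $j-J+1,\dots,j$. These users receive at most $E$ from final slots, at most $D^{R-j}$ from hubs of round $j$, and at most $E(J-1)/D$ from earlier hubs. Their total bandwidth is thus at most $E\,(1+J/(D-1))$.

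Put $\sigma=\sum_{s=0}^{J-1}D^{-s/\alpha}$. Apply Hölder's inequality in the form
$$\sum w^\alpha z^{1-\alpha}\ge\Big(\sum w\Big)^\alpha\Big(\sum z\Big)^{1-\alpha},$$
with $w=D^{j'/\alpha}$ for a user of round $j'$. The cost of these users is at least
$$ED^j\sigma^\alpha\Big(1+\frac J{D-1}\Big)^{1-\alpha}.$$
Different $j$ give disjoint sets of users, and $ED^j=D^{R+1}(1-1/D)$. Summing over $j$ and letting $R\to\infty$,
$$\rho^*(\alpha)^{\alpha-1}\ge\Big(1-\frac1D\Big)\sigma^\alpha\Big(1+\frac J{D-1}\Big)^{1-\alpha}.$$
Take $J=\lceil\alpha\rceil$ and $D=\lceil\alpha\ln\alpha\rceil$. Then $J/(D-1)\to0$ and $\sigma\ge(1-1/D)\alpha/\ln D$. Hence $\rho^*(\alpha)\ge(1-o(1))\alpha/\ln\alpha$. ∎

### D. Proof of Corollary 1

For $\alpha=1+\ln n$ and at most $n$ users,
$$\min_iu_i\le W_\alpha(u)\le e\min_iu_i .$$
The upper bound follows from Theorem 2.

For the lower bound, use Appendix B.2 with $H=k=1$, $D=\lceil\ln n\rceil$, $R=\lfloor\ln(n/2)/\ln D\rfloor$ and $L$ sufficiently large. There are at most $2D^R\le n$ users. A scheduler with ratio $S$ gives each of them at least $1/S$. Multiplying its allocation by $S$ meets all unit demands, so (8) applies. Since $R=o(D)$, it gives $S\ge(1-o(1))R$. ∎

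### E. Proof of Proposition 1

Take periods $g=1,\dots,A+1$, each consisting of slots $(g,1),\dots,(g,n)$. Let $Z=\sum_{k=1}^nk^{\alpha-1}$ and $c_k=k^{\alpha-1}/Z$.

For $g\le A$, a user of *generation* $g$ enters in each slot $(g,k)$. It has rate $c_s$ in slot $(g+1,s)$ for every $s$. If $g\ge2$, it also has rate $c_k(n/k)^\alpha$ in its entry slot. Its other rates are zero.

We claim, by induction, that after the entry in slot $(g,k)$ the re-optimized totals are $1/n$ for generation $g-1$ and $1/k$ for the known users of generation $g$. These totals are attainable: generation $g-1$ keeps period $g$, and generation $g$ divides period $g+1$ equally.

They are also optimal. The marginal utilities are $n^\alpha$ and $k^\alpha$, so in each unexpired slot all users with positive rates have the same product of rate and marginal utility. Strict concavity makes the optimal totals unique. Generation $g-1$ needs all of period $g$ to reach its totals, so the entering user gets nothing from its entry slot. This proves the claim, and every user ends with $1/n$.

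In hindsight, generations 1 and 2 can share period 2, while every later user takes its entry slot and receives $n^\alpha/(kZ)$. Letting $A\to\infty$ shows that the ratio is at least
$$\frac{n^\alpha}Z\,W_\alpha\Big(\frac n1,\frac n2,\dots,\frac nn\Big).$$
As $n\to\infty$, the first factor tends to $\alpha$. The second tends to $\alpha^{1/(\alpha-1)}$, or to $e$ if $\alpha=1$. ∎

### F. Proof of Theorem 3

**Optimality conditions.** The objective (3) is upper semicontinuous on a compact set, so a maximizer exists. Since $U'(0+)=\infty$, it has $\hat u_i>0$ in every outcome.

Where $B_t^{i-1}>0$, the marginal cost is infinite at $1$, so $\hat x_{it}<1$. There the first order conditions read
$$\pi_{it}\le\Big(\frac{B_t^{i-1}}{1-\hat x_{it}}\Big)^\alpha,\qquad\text{with equality if }\hat x_{it}>0 .$$
Where $B^{i-1}_t=0$, we have $\hat x_{it}=1$ if $\pi_{it}>0$. If $\pi_{it}=0$, we may set $\hat x_{it}=0$ without changing $\hat u_i$. In all cases, with $0/0=0$,
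$$\hat x_{it}=\frac{b_{it}}{B_t^i},\qquad\pi_{it}\le(B_t^i)^\alpha,\ \text{ with equality if }b_{it}>0.\tag{11}$$

Let $B_t=\sum_ib_{it}$ and $\theta_{it}=B_t^i/B_t$. Users entering after slot $t$ do not bid on it, so the allocation $x_{it}=\hat x_{it}\theta_{it}$ is online and causal. Slots with $B_t=0$ contribute nothing below, and terms with $\hat x_{it}=0$ are omitted.

**Two bounds for each user.** We use the identity $U(u\theta)=U(u)+u^{1-\alpha}U(\theta)$. Jensen's inequality with weights $r_{it}\hat x_{it}/\hat u_i$ gives
$$U(u_i)\ge U(\hat u_i)+\hat u_i^{-\alpha}\sum_tr_{it}\hat x_{it}U(\theta_{it}).\tag{12}$$

Put $\chi=\rho_\alpha^{-1/\alpha}$, so that $\chi^{1-\alpha}=\alpha$ and $U(\chi)=-1$. The tangent to $U$ at $\chi\hat u_i$ gives
$$U(u_i^*/\rho_\alpha)\le U(\hat u_i)-(1+\alpha)\hat u_i^{1-\alpha}+\hat u_i^{-\alpha}u_i^*.\tag{13}$$

**Summation.** Subtract (13) from (12), sum over $i$, and take expectations. The quantities $\hat x_{it}$, $\theta_{it}$ and $x_{it}^*$ are $\mathcal G_t$-measurable, so $r_{it}\hat u_i^{-\alpha}$ can be replaced by $\pi_{it}$. Using (11) and $\sum_ix_{it}^*\le1$,
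$$\mathbf E\sum_i\big(U(u_i)-U(u_i^*/\rho_\alpha)\big)\ \ge\ \mathbf E\sum_tB_t^\alpha\Big(\sum_i(\theta_{it}-\theta_{i-1,t})\,\phi(\theta_{it})-1\Big),$$
where $\phi(\theta)=\theta^{\alpha-1}(U(\theta)+1+\alpha)$.

Explicitly, $\phi(\theta)=(1-\alpha^2\theta^{\alpha-1})/(1-\alpha)$ for $\alpha\ne1$, and $\phi(\theta)=2+\ln\theta$ for $\alpha=1$. In both cases $\phi$ is increasing and $\int_0^1\phi=1$. The inner sum is a right-endpoint Riemann sum of $\phi$ over $[0,1]$, so it is at least $1$. The right-hand side is therefore nonnegative. ∎
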